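\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\rhoT}{\overline\rho_T}
\newcommand{\oO}{\overline\Omega}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\form}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{Identifiability of interaction kernels from every\\
mean-field solution in a box or a convex polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}

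\begin{document}
\maketitle

\begin{abstract}
We study whether one solution of a mean-field equation determines its radial
interaction kernel. Lang and Lu reduced this question to the strict positivity
of a data-dependent integral operator. We prove that the operator is always
strictly positive when reflecting walls confine the particles to a box in
$\R^d$, $d\ge2$, or to a convex polygon. This holds for every bounded true
kernel, initial density and observation window. In particular, one equilibrium
density determines the kernel at all distances up to the diameter of the
container, which is false in a ball. Walls also make the inverse problem only
mildly ill-posed, despite the diffusion: below an explicit interaction range,
the eigenvalues of the operator are of exact order $n^{-(d+1)}$. As a
consequence, the minimax $L^2$ rate for learning such an $H^s$ potential from
$N$ equilibrium positions is $N^{-s/(2s+d+2)}$.
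\end{abstract}

\noindent\textbf{Keywords:} mean-field equations, identifiability, reflecting
boundary, Pompeiu problem, minimax rate.

\section{Introduction}

Mean-field equations describe large populations of particles, cells or animals.
The kernel through which the individuals interact is seldom known, and much
recent work aims to learn it from observations \cite{LZTM,LL22,DMH}. Any such
method presupposes that the observations determine the kernel.

What is known about this depends on the data. For trajectories of finitely many
particles, a coercivity condition makes the problem well-posed
\cite{LZTM,LLMTZ,WSL}. For one solution of the mean-field equation, Lang and Lu
\cite{LL} showed that coercivity in $L^2$ fails, and that the kernel is
identifiable exactly when a compact operator built from the solution is strictly
positive. Their criterion raises two questions: which solutions satisfy it, and
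how fast do the eigenvalues decay? In the whole space and on the torus, kernels
have been recovered by deconvolution, under conditions on the Fourier transform
of the density \cite{DMH,NPR}. The minimax theory of \cite{ZWL} takes the decay
of the eigenvalues as a hypothesis.

Equilibrium data are the least favorable case. On the torus, the uniform density
is an equilibrium for every kernel. On the line, logarithmic rates were obtained
in \cite{BPP}. Amorino et al.\ \cite{ABPPZ} obtained polynomial rates, with a gap
between the upper and lower bounds, assuming that the ratio of the Fourier
transforms of the kernel and the equilibrium is square integrable. Their
observation that a nonsmooth confining potential slows the decay of the latter
transform is the closest precedent for our Section~\ref{sec:ill}. Steady states
of finite systems are treated in \cite{HMZ} under a hypothesis on the dimension
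of a null space. In \cite{KSSE}, pair potentials of one-dimensional fluids are
reconstructed numerically from density profiles between hard walls.

This study answers the two questions for radial kernels in a box or a convex
polygon with reflecting walls. The setting is suggested by \cite{LL}, where the
data have bounded support: a diffusing population keeps a bounded support only
if it is confined. We prove that the operator is strictly positive for
\emph{every} solution, stationary or not, with no condition of genericity,
smallness or Fourier decay. For kernels of sufficiently short range we find the
exact degree of ill-posedness, and from it the minimax rate for learning from an
equilibrium.

Deconvolution is not available in a container $\Omega$, because the force $K*u$
is seen only inside $\Omega$. Instead, we use the jump of the density at the
walls. Derivatives along the edges turn the jump into point masses at the
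vertices, and rotations, which commute with radial convolution, isolate one
vertex. This shows that the invisible potentials form a finite-dimensional space
that is invariant under the Laplacian. A single corner then rules out an
eigenfunction. The reduction to an eigenfunction follows the
compactness--uniqueness method of control theory \cite{BLR}. The last step is
the known corner argument for the Pompeiu problem \cite{BST} and for scattering
\cite{BPS,Bl}. Those results do not apply directly, since our convolution
equation holds only in $\Omega$ and its unknown satisfies no differential
equation a priori. The main work is to bridge this gap, including at the two
ends of the range of distances.

Section~\ref{sec:main} sets up the problem and summarizes the results.
Section~\ref{sec:id} proves identifiability, Section~\ref{sec:ill} determines
the degree of ill-posedness, and Section~\ref{sec:stat} draws the statistical
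consequences. The appendix states the standard tools and proves the regularity
of solutions. Table~\ref{tab} lists the notation.

\begin{table}[htb]
\centering
\caption{Notation.}\label{tab}
\begin{tabular}{ll}
\toprule
Container, diameter, set of differences & $\Omega$, $D$, $\Xi=\Omega-\Omega$\\
Radial potential and kernel & $\Psi$, $\psi=\Psi'$,
  $K_\psi=\nabla\Psi=\psi(|x|)x/|x|$\\
Ball about $0$; unit sphere, normalized measure & $B_r$; $\Sp$, $d\omega$\\
Exploration measure, bilinear form, operator & $\rhoT$,
  $\form{\cdot,\cdot}$, $\mL$\\
Bessel potential space, restricted to $G$ & $H^{s,p}(G)$, $H^s=H^{s,2}$\\
Radial functions in $H^{k,p}(\Xi)$ & $X^{k,p}$\\
Radial elements of $H^s(\R^d)$ supported in $\overline B_R$ & $Y^s$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main results}\label{sec:main}

Let $\Omega\subset\R^d$, $d\ge2$, be the interior of a compact convex polytope
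of diameter $D$. For a known $\nu>0$, consider the mean-field equation with
reflecting walls,
\begin{equation}\label{eq:MFE}
\partial_tu=\nu\Delta u+\operatorname{div}[u\,(K*u)]\ \text{ in }\Omega,\qquad
(\nu\nabla u+u\,K*u)\cdot\mathbf n=0\ \text{ on }\partial\Omega .
\end{equation}
The true kernel $K=\nabla\Phi=\phi(|x|)x/|x|$ is bounded. In convolutions,
densities are extended by zero, so only the values of $\phi$ on $(0,D)$ matter.
A \emph{solution} is a family of probability densities
$u\in C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$ such that
\begin{equation}\label{eq:weak}
\frac{d}{dt}\int_\Omega u\theta=-\int_\Omega(\nu\nabla u+u\,K*u)\cdot\nabla\theta
\qquad\text{for all }\theta\in H^1(\Omega).
\end{equation}
An \emph{equilibrium} is a probability density $u\propto e^{-\Phi*u/\nu}$ on
$\Omega$. Equilibria exist by Schauder's theorem, and they are stationary
solutions.

\subsection{The loss functional and identifiability}

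We use the framework of \cite{LL}. The exploration measure $\rhoT$ is the time
average of the law of $|X_t-X_t'|$, where $X_t,X_t'$ are independent with
density $u(\cdot,t)$. Up to a constant, the loss functional at a candidate
$\psi$ equals $\form{\psi-\phi,\psi-\phi}$, where
\[
\form{\varphi,\psi}=\frac1T\int_0^T\!\!\int_\Omega
(K_\varphi*u)\cdot(K_\psi*u)\,u\,dx\,dt
=\langle\mL\varphi,\psi\rangle_{L^2(\rhoT)} .
\]
The operator of inversion $\mL$ is bounded by Jensen's inequality. The kernel is
\emph{identifiable} in $L^2(\rhoT)$ if the loss has no other minimizer there,
that is, if $\mL$ is strictly positive. This implies identifiability in the
unweighted space $L^2(0,D)\subset L^2(\rhoT)$.

\subsection{Containers and regular snapshots}

\begin{definition}\label{def:adm}
The container $\Omega$ is \emph{admissible} if every vertex lies on exactly $d$
edges, and some segment of length $D$ in $\oO$ is orthogonal to no edge.
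\end{definition}

Boxes are admissible. So are convex polygons: the two supporting lines
orthogonal to a diameter touch the polygon only at its endpoints, so they
contain no edge. From now on $\Omega$ is admissible.

For a vertex $a$, let $E(a)$ be the set of unit vectors along the edges leaving
$a$. For a set $S$ of vectors, put $\partial_S=\prod_{e\in S}(e\cdot\nabla)$.

\begin{definition}
A density $u$ is a \emph{regular snapshot} if $\inf_\Omega u>0$ and
\[
\|u\|_*:=\sum_a\sum_{S\subset E(a)}\|\partial_Su\|_{L^1(\Omega)}<\infty ,
\]
where the derivatives are taken inside $\Omega$.
\end{definition}

The next lemma, proved in Appendix~\ref{app:reg}, shows that in our two main
cases this is no restriction on the data.

\begin{lemma}\label{lem:reg}
Let $u$ be a solution in a box or a convex polygon, and let $0<t_0<T$. Then
\begin{equation}\label{eq:reg}
0<c\le u\le C\ \text{ on }\Omega\times[t_0,T],\qquad
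\int_{t_0}^T\|u(\cdot,t)\|_*^2\,dt<\infty .
\end{equation}
\end{lemma}

Let $\ell$ be the supremum of the lengths of the segments in $\oO$ that leave a
facet orthogonally from a point of its relative interior. For a box, $\ell$ is
the longest side.

\subsection{Main results}

\begin{itemize}
\item In a box or a convex polygon, every solution identifies the kernel in the
whole of $L^2(\rhoT)$. Distinct bounded radial kernels have no solution, and in
particular no equilibrium, in common (Theorem~\ref{thm:all}). This follows from
a uniqueness and stability theorem for one regular snapshot in any admissible
container (Theorem~\ref{thm:snap}).
\item On kernels of range $R<\ell/2$ we have
$\form{\psi,\psi}\asymp\|K_\psi\|^2_{H^{-(d+1)/2}}$, and the eigenvalues of the
operator of inversion are of order $n^{-(d+1)}$ (Theorem~\ref{thm:coer}).
\item An $H^s$ potential of such range, $s>d$, is a H\"older continuous function
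of any of its equilibria (Theorem~\ref{thm:holder}). The minimax $L^2$ rate from
$N$ equilibrium positions is $N^{-s/(2s+d+2)}$ for the potential and
$N^{-(s-1)/(2s+d+2)}$ for the kernel. At high temperature, one configuration of
the $N$-particle system gives the same rates (Theorem~\ref{thm:minimax}).
\end{itemize}

Identifiability from an equilibrium fails in a ball, in dimension one, and for
non-radial kernels (Example~\ref{ex}). The stability constants come from
compactness and are not explicit. For admissible containers other than boxes and
polygons, we do not prove Lemma~\ref{lem:reg}; Section~\ref{sec:stat} does not
need it.

\section{Identifiability of radial kernels}\label{sec:id}

In this section functions may be complex valued and $1<p<\infty$. The tools
(T1)--(T6) are stated in Appendix~\ref{app:tools}.

The endpoints of the diameter in Definition~\ref{def:adm} are vertices, and we
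place them at $0$ and $b$. Since $\oO$ lies within distance $D$ of each,
\begin{equation}\label{eq:acute}
e\cdot b>0\ \text{ for }e\in E(0),\qquad e\cdot b<0\ \text{ for }e\in E(b).
\end{equation}
For $x\in\Omega$, the set $x-\oO$ is a compact subset of the open polytope
$\Xi\subset B_D$. Hence $f*w$ is defined on $\Omega$ whenever $f\in X^{0,p}$ and
$w$ is a distribution supported in $\oO$. For $D'<D$, finitely many rotations of
$\Xi$ cover $\overline B_{D'}$, so
$\|f\|_{H^{k,p}(B_{D'})}\le C_{D'}\|f\|_{X^{k,p}}$.

If $x=\sum\lambda_iz_i$ is a convex combination of the vertices of $\Xi$, then
$|x|^2\le D^2-\sum_{i<j}\lambda_i\lambda_j|z_i-z_j|^2$. Thus
$1-\max_i\lambda_i\le C(D-|x|)$, and
\begin{equation}\label{eq:tips}
\text{every }x\in\Xi\text{ lies within }C(D-|x|)\text{ of a vertex of }\Xi .
\end{equation}

\subsection{Point masses at the vertices}

We first show that differentiation along the edges produces atoms at the
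vertices and nowhere else.

\begin{lemma}\label{lem:vertex}
If $\|u\|_*<\infty$, then $u\in C(\oO)$, and its extension by zero is a sum
$\sum_au_a$ of functions supported in $\oO$ such that, on $\R^d$,
\[
\partial_{E(a)}u_a=\kappa_au(a)\delta_a+\mu_a,\qquad
|\widehat{u_a}(\xi)|\le C\|u\|_*\prod_{e\in E(a)}(1+|e\cdot\xi|)^{-1}.
\]
Here $\kappa_a=|\det E(a)|$ and $\mu_a$ is a finite measure without atoms.
\end{lemma}

\begin{proof}
Let $O_a$ be the intersection of the open half-spaces that contain $\Omega$ and
are bounded by the facets not containing $a$. These sets cover $\oO$, and $a$ is
the only vertex in $O_a$. Within $O_a$, the container coincides with its tangent
cone at $a$. Take a smooth partition of unity $\chi_a\in C_c^\infty(O_a)$ on
$\oO$, and put $u_a=\chi_au$.

In the coordinates $x=a+\sum y_ie_i$, $e_i\in E(a)$, the cone is the positive
orthant. Inside it, $h=(-1)^d\partial_1\cdots\partial_du_a$ has bounded support
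and $\|h\|_{L^1}\le C\|u\|_*$. Integrating from infinity in each variable gives
\[
u_a=\int_{(0,\infty)^d}h(z)\,\mathbf 1_{(0,z_1)\times\dots\times(0,z_d)}\,dz .
\]
The continuity and the Fourier bound follow. On $\R^d$ we get
$\partial_1\cdots\partial_du_a=\int h(z)\bigotimes_i(\delta_0-\delta_{z_i})\,dz$.
One term of the product is $u(a)\delta_0$. The others are images of $\pm h\,dz$
under nonzero coordinate projections, so they have no atoms.
\end{proof}

On radial functions, convolution with a measure without atoms is compact. This
is where $d\ge2$ first enters.

\begin{lemma}\label{lem:compact}
Let $\mu$ be a finite measure on $\oO$ without atoms. Then $f\mapsto f*\mu$ is
compact
\begin{itemize}
\item[(a)] from the radial elements of $H^s(\R^d)$ to $H^s(\Omega)$, for all
$s\in\R$;
\item[(b)] from $X^{k,p}$ to $H^{k,p}(\Omega)$, for all integers $k\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
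The Fourier transform of $d\omega$ vanishes at infinity, and
$|\mu|\otimes|\mu|$ gives no mass to the diagonal. By dominated convergence,
\[
\Theta(\lambda):=\int_\Sp|\widehat\mu(\lambda\omega)|^2d\omega
=\iint\!\int_\Sp e^{-i\lambda\omega\cdot(y-y')}\,d\omega\,d\mu(y)\,d\bar\mu(y')
\longrightarrow0\qquad(\lambda\to\infty).
\]
Let $\Pi^{(k)}$ be the projection, on each sphere about $0$, onto the spherical
harmonics of degree at most $k$. It is bounded on every $L^q(\R^d)$ and commutes
with the Fourier transform. These harmonics form a finite-dimensional space, so
$g=\Pi^{(k)}g$ implies
\[
\int_\Sp|\widehat g\,\widehat\mu|^2(\lambda\omega)\,d\omega
\le C_k\Theta(\lambda)\int_\Sp|\widehat g|^2(\lambda\omega)\,d\omega .
\]
On such $g$, the high frequencies therefore contribute an operator of small norm
to $g\mapsto g*\mu|_\Omega$. The remaining frequencies contribute a compact
operator. Taking $k=0$ proves (a).

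By the same argument, $g\mapsto(\Pi^{(k)}g)*\mu$ is compact from
$L^2(B_{D-\delta})$ to $L^2(\Omega)$. By (T4), it is compact between the $L^p$
spaces too. For $f\in X^{k,p}$ and $|\alpha|\le k$, split
$\partial^\alpha f=g_1+g_2$ on $\Xi$, where
$g_1=\mathbf 1_{B_{D-\delta}}\partial^\alpha f$ and $g_2$ is supported in
$A=\Xi\setminus B_{D-\delta}$. Since $g_1=\Pi^{(k)}g_1$, the map
$f\mapsto g_1*\mu$ is compact. H\"older's inequality gives
\[
\|g_2*\mu\|_{L^p}\le\sup_x|\mu|(x-A)^{1-1/p}\,|\mu|(\oO)^{1/p}\,\|g_2\|_{L^p}.
\]
By \eqref{eq:tips}, a fixed number of balls of radius $C\delta$ cover $A$. The
supremum thus tends to zero with $\delta$, which proves (b).
\end{proof}

Let $\mM_m$ be the class of distributions
$\sum_{|\alpha|\le m}\partial^\alpha\mu_\alpha$, where the $\mu_\alpha$ are
finite measures on $\oO$ and those with $|\alpha|=m$ have no atoms.
Lemma~\ref{lem:compact} and Rellich's theorem show that
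\begin{equation}\label{eq:negl}
f\mapsto f*w\ \text{ is compact from }X^{k,p}\text{ to }H^{k-m,p}(\Omega)
\quad\text{if }w\in\mM_m,
\end{equation}
and likewise from radial $H^s(\R^d)$ to $H^{s-m}(\Omega)$. We now use rotations
to move all vertices but one or two into this class.

\begin{lemma}\label{lem:isolate}
Let $u$ be a regular snapshot. There are $m\ge1$, $w_1\in\mM_m$ and
$w_2\in\mM_{m+1}$ such that every radial distribution $f$ on $B_D$ satisfies, on
$\Omega$,
\begin{align}
P_1(f*u)&=q_1(\partial)f+q_*(\partial)f(\cdot-b)+f*w_1,\label{eq:two}\\
P_2(f*u)&=q_2(\partial)f+f*w_2.\label{eq:one}
\end{align}
Here $P_1$ and $P_2$ are products of $m+d$ and $m+d+1$ affine vector fields. The
polynomials $q_1$ and $q_2$ are products of $m$ and $m+1$ nonzero real linear
forms, $q_1(b)\neq0$, and $\deg q_*\le m$.
\end{lemma}

\begin{proof}
Let $Z=Z(x)\cdot\nabla$ generate rigid motions. Convolution with a radial
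function commutes with these motions, so $Z(f*w)=f*Zw$. The field $Z$ has no
divergence, and $[Z,\partial^\alpha]$ has constant coefficients and order at
most $|\alpha|$. Hence $Z\mM_j\subset\mM_{j+1}$ and, for $q$ homogeneous of
degree $j$,
\begin{equation}\label{eq:symbol}
Z\,q(\partial)\delta_a=(Z(a)\cdot\partial)\,q(\partial)\delta_a
\quad\text{modulo }\mM_{j+1}.
\end{equation}

Let $E$ contain one unit vector for each class of parallel edges, and identify
$E(a)$ with a subset of $E$ up to signs. By Lemma~\ref{lem:vertex},
\[
\partial_Eu=\sum_a\pm\kappa_au(a)\,\partial_{E\setminus E(a)}\delta_a
\quad\text{modulo }\mM_{|E|-d}.
\]
For each vertex $a\neq0,b$, let $Z_a(x)=(ba^\top-ab^\top)(x-a)$. This rotation
field vanishes at $a$. Three vertices are never collinear, so
$Z_a(0)\cdot b=(a\cdot b)^2-|a|^2|b|^2\ne0$.

Put $P_1=(\prod_{a\ne0,b}Z_a)\partial_E$, with the factors in any fixed order,
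and let $m+d$ be its order. By \eqref{eq:symbol},
$P_1u=q_1(\partial)\delta_0+q_*(\partial)\delta_b$ modulo $\mM_m$, where $q_*$
is homogeneous of degree $m$ and
\[
q_1(\xi)=\pm\kappa_0u(0)\prod_{a\ne0,b}Z_a(0)\cdot\xi
\prod_{e\in E\setminus E(0)}e\cdot\xi .
\]
Admissibility gives $q_1(b)\ne0$. Finally, let $P_2=Z_bP_1$, where $Z_b$ is a
rotation field that vanishes at $b$ but not at $0$.
\end{proof}

\subsection{Inversion up to a compact operator}

The next lemma recovers $f$ from $f*u|_\Omega$ on the full range of distances.
The two ends of that range are coupled: a point near the vertex $0$ sees both
distances near $0$ and distances near $D$. Identity \eqref{eq:one} removes the
coupling at the origin. Once the origin is under control, \eqref{eq:two} handles
the far end.

\begin{lemma}\label{lem:param}
Let $u$ be a regular snapshot. There are linear operators $\mB,\mT$, independent
of $k$ and $p$, with the following properties for $k\in\{0,1\}$, and also for
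$k=2$ if $p<d$. The operator $\mB:H^{k+d,p}(\Omega)\to X^{k,p}$ is bounded and
annihilates constants, $\mT$ is compact on $X^{k,p}$, and
\begin{equation}\label{eq:param}
f=\mB(f*u)+\mT f\qquad
\text{whenever }f\in X^{k,p}\text{ and }f*u\in H^{k+d,p}(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: distances below $D'$, for any $D'\in(D/2,D)$.}
Choose $x_0\in\Omega$ with $|x_0|>D'$ and a small open cap $\Sigma\subset\Sp$
about $x_0/|x_0|$. The cone $G=\{r\omega:0<r<D',\ \omega\in\Sigma\}$ is convex,
and $OG\subset\Omega$ for all rotations $O$ in a neighborhood $\mathcal U$ of
the identity. If $f$ is radial and $g=q_2(\partial)f$ on $\Omega$, then
\[
q_2(O\partial)f=g\circ O\quad\text{on }G,\qquad O\in\mathcal U .
\]
The polynomials $q_2(O\,\cdot)$, $O\in\mathcal U$, have no common zero
$\zeta\in\C^d\setminus\{0\}$. Indeed, the real or the imaginary part of $\zeta$
is nonzero, and some $O\in\mathcal U$ moves it off the finitely many hyperplanes
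on which a factor of $q_2$ vanishes.

We now argue as in Smith \cite{Sm}. By the Nullstellensatz, there are $n$ and
$O_1,\dots,O_J\in\mathcal U$ such that every monomial of degree $n$ has the form
$\xi^\beta=\sum_jA_{\beta j}(\xi)q_2(O_j\xi)$, with $A_{\beta j}$ homogeneous of
degree $n-m-1$. So $\partial^\beta f=\sum_jA_{\beta j}(\partial)(g\circ O_j)$ on
$G$. By (T1), $f|_G=\mathcal Jg+\pi f$, where $\pi$ has finite rank and
$\mathcal J:H^{s-m-1,p}(\Omega)\to H^{s,p}(G)$ is bounded for all $s$ and $p$.
Inserting \eqref{eq:one}, we obtain
\begin{equation}\label{eq:cone}
f|_G=\mathcal JP_2(f*u)+\mT_0f,\qquad \mT_0f=\pi f-\mathcal J(f*w_2).
\end{equation}
By \eqref{eq:negl}, $\mT_0:X^{k,p}\to H^{k,p}(G)$ is compact.

To return to radial functions, fix $\chi\in C_c^\infty(\Sigma)$ with
$\int\chi\,d\omega=1$ and set
\[
\Pi_0h(x)=\int_\Sp\chi(\omega)h(|x|\omega)\,d\omega .
\]
This operator reproduces radial functions. It is bounded from $H^{k,p}(G)$ to
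$H^{k,p}(B_{D'})$ for $k=0,1$. For $k=2$, the Hessian of $\Pi_0h$ is controlled
by the angular averages of $|\nabla^2h|$ and $|\nabla h|/|x|$. Hardy's inequality
bounds the latter in $L^p$ when $p<d$. In each case the origin is removable,
because $d\ge2$. Applying $\Pi_0$ to \eqref{eq:cone} gives
\begin{equation}\label{eq:near}
f=\mB_1(f*u)+\mT_1f\quad\text{on }B_{D'},
\end{equation}
with $\mB_1$ bounded and $\mT_1$ compact into $H^{k,p}(B_{D'})$.

\emph{Step 2: distances near $D$.}
Choose $\varepsilon<D/2$ so that $q_1(x)\neq0$ for $|x-b|\le\varepsilon$, and let
$G'=\Omega\cap(b+B_\varepsilon)$. By \eqref{eq:acute}, there is a closed ball
$U\subset b^\perp$ such that $w-b/D$ lies in the open tangent cone of $\Omega$
at $b$ for all $w\in U$. The point
\[
y(r,w)=r\,\frac{b+(D-r)w}{|b+(D-r)w|}=b+(D-r)(w-b/D)+O((D-r)^2)
\]
then lies in $G'$ for $w\in U$ and $D-\eta<r<D$, if $\eta$ is small. The map $y$
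is injective there and smooth up to $r=D$. Its Jacobian is comparable to
$(D-r)^{d-1}$. By \eqref{eq:tips}, the area of $\Xi\cap\partial B_r$ is at most
$C(D-r)^{d-1}$. It follows that
\[
\Pi_1h(x)=|U|^{-1}\int_Uh(y(|x|,w))\,dw
\]
is bounded from $H^{k,p}(G')$ to $H^{k,p}(\Xi\setminus\overline B_{D-\eta})$. It
also reproduces radial functions. We fix $D'=D-\eta/2$ in Step 1.

For radial $f$ and $|\beta|=m$, the derivative $\partial^\beta f$ equals
$(x/|x|)^\beta\partial_r^mf$ plus radial derivatives of lower order. Therefore
\[
\partial^\beta f=\frac{x^\beta}{q_1(x)}\,q_1(\partial)f+L_\beta f
\quad\text{on }G',
\]
where $L_\beta$ has order at most $m-1$ and coefficients smooth on
$\overline{G'}$. Substitute for $q_1(\partial)f$ from \eqref{eq:two}. Since
$G'-b\subset B_{D'}$, we may then substitute for $f(\cdot-b)$ from
\eqref{eq:near}. This writes $\partial^\beta f\in H^{k-m,p}(G')$ as a bounded
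operator applied to $f*u\in H^{k+d,p}(\Omega)$, plus a compact operator applied
to $f\in X^{k,p}$. Applying (T1) on the convex set $G'$, and then $\Pi_1$, we get
\[
f=\mB_2(f*u)+\mT_2f\quad\text{on }\Xi\setminus\overline B_{D-\eta},
\]
with $\mB_2$ bounded and $\mT_2$ compact.

\emph{Step 3.}
Take a radial $\vartheta\in C_c^\infty(B_{D'})$ equal to $1$ near
$\overline B_{D-\eta}$. Put $\mB=\vartheta\mB_1+(1-\vartheta)\mB_2$ and
$\mT=\vartheta\mT_1+(1-\vartheta)\mT_2$. The operator $\mB$ annihilates constants
because $P_1$ and $P_2$ do.
\end{proof}

\subsection{Identifiability in the weighted $L^2$ space}

The radial solutions of $\Delta f=\lambda f$ in a ball, $\lambda\in\C$, are the
multiples of $j_\lambda(x)=\int_\Sp e^{\sqrt\lambda\,\omega\cdot x}d\omega$. The
next lemma is the corner argument of \cite{BST,BPS,Bl}, in the form we need.

\begin{lemma}\label{lem:corner}
If $u$ is a regular snapshot and $\lambda\in\C$, then $j_\lambda*u$ does not
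vanish identically on $\Omega$.
\end{lemma}

\begin{proof}
Since $j_0*u=1$, we may assume $\lambda\ne0$. Let
$\Lambda(\zeta)=\int e^{-\zeta\cdot y}u(y)\,dy$. The function
\[
j_\lambda*u(x)=\int_\Sp e^{\sqrt\lambda\,\omega\cdot x}
\Lambda(\sqrt\lambda\,\omega)\,d\omega
\]
is entire. If it vanishes on $\Omega$, all its derivatives vanish at $0$. Then
$\Lambda(\sqrt\lambda\,\omega)$ is orthogonal to all polynomials on $\Sp$, so it
is zero.

Let $v=b/D$ and let $v'\perp v$ be a unit vector. The identity
$\Lambda(\sqrt\lambda(v\cos t+v'\sin t))=0$ extends to complex $t$. Choosing
$e^{it}=2\tau/\sqrt\lambda$ shows that $\Lambda$ vanishes at
\[
\zeta_\tau=\tau(v-iv')+\frac{\lambda}{4\tau}(v+iv'),\qquad\tau>0 .
\]
On the other hand, \eqref{eq:acute}, rescaling and dominated convergence give
\[
\lim_{\tau\to\infty}\tau^d\Lambda(\zeta_\tau)
=\kappa_0u(0)\prod_{e\in E(0)}\frac1{(v-iv')\cdot e}\ne0,
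\]
a contradiction.
\end{proof}

\begin{theorem}[One snapshot]\label{thm:snap}
Let $u$ be a regular snapshot in an admissible container. If $\Psi$ is radial,
$\Psi\in L^p(\Xi)$ for some $p>1$, and $\Psi*u$ is constant on $\Omega$, then
$\Psi$ is constant on $B_D$. Moreover, there is $C=C(\Omega,u)$ such that
\begin{equation}\label{eq:stab}
\|\nabla\Psi\|_{L^2(\Xi)}\le C\|\nabla\Psi*u\|_{H^d(\Omega)}
\qquad\text{for all }\Psi\in X^{1,2}.
\end{equation}
\end{theorem}

\begin{proof}
We may take $p<d$. Let $\mN$ be the space of $f\in X^{0,p}$ for which $f*u$ is
constant on $\Omega$, and let $\mN_0\subset\mN$ be the subspace where the
constant is zero. By \eqref{eq:param}, $\mN\subset\ker(I-\mT)$. The operator
$\mT$ is compact on $X^{0,p}$ and on its dense subspace $X^{2,p}$. By (T2), $\mN$
is finite-dimensional and contained in $X^{2,p}$.

For $f\in\mN$ we thus have $\Delta f\in X^{0,p}$, and
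$(\Delta f)*u=\Delta(f*u)=0$ on $\Omega$. So $\Delta$ maps $\mN$ into $\mN_0$. If
$\mN_0$ were nonzero, $\Delta$ would have an eigenvector in it. This would be a
multiple of some $j_\lambda$, contrary to Lemma~\ref{lem:corner}. Hence every
$f\in\mN$ is radial and harmonic in $B_D$, and therefore constant.

If \eqref{eq:stab} fails, there are $f_n\in X^{1,2}$ of mean zero on $\Xi$ with
$\|\nabla f_n\|_{L^2(\Xi)}=1$ and $\nabla f_n*u\to0$ in $H^d(\Omega)$. Then
$\mB(f_n*u)\to0$. By \eqref{eq:param}, a subsequence converges in $X^{1,2}$ to a
nonconstant element of $\mN$, which is impossible.
\end{proof}

\begin{theorem}[Every solution identifies the kernel]\label{thm:all}
Let $\Omega$ be a box in $\R^d$, $d\ge2$, or a convex polygon. Let $u$ be any
solution of \eqref{eq:MFE}, with any $\nu,T>0$ and any bounded radial kernel.
\begin{itemize}
\item[(a)] The operator $\mL$ is strictly positive. Thus the kernel is
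identifiable in $L^2(\rhoT)$ and in $L^2(0,D)$.
\item[(b)] If $u$ also solves \eqref{eq:MFE} with a second bounded radial
kernel, the two kernels agree almost everywhere on $(0,D)$. In particular, any
one equilibrium determines the kernel.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\psi\in L^2(\rhoT)$ and $\form{\psi,\psi}=0$. By Lemma~\ref{lem:reg} and
Fubini's theorem, we can fix a time at which $u$ is a regular snapshot,
$K_\psi*u=0$ on $\Omega$, and $\psi\in L^2(\rho)$. Here $\rho$ is the density of
$|X_t-X_t'|$ at that time.

Suppose $x_0+B_\varepsilon\subset\Omega$, and let $\tau=1-r/D$ with $0<r<D$. By
convexity, $\Omega$ contains the two balls of radius $\tau\varepsilon$ centered
at $\tau x_0$ and $\tau x_0+(1-\tau)b$. Their centers are at distance $r$. Hence
\begin{equation}\label{eq:rho}
\rho(r)\ge c\,\tau^d\min(r,\tau)^{d-1}\ge c'\,r^{d-1}(D-r)^{2d-1}.
\end{equation}
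By the Cauchy--Schwarz inequality, $\Psi(r)=\int_{D/2}^r\psi$ satisfies
$|\Psi(r)|\le Cr^{-(d-1)/2}(D-r)^{1-d}$. In view of \eqref{eq:tips},
$\Psi\in L^p(\Xi)$ for $p<d/(d-1)$. Also
$\nabla\Psi=K_\psi\in L^2_{\rm loc}(B_D)$, so $\nabla(\Psi*u)=0$ on $\Omega$.
Theorem~\ref{thm:snap} gives $\psi=0$.

(b) Let $\Psi$ be the difference of the two potentials. By \eqref{eq:weak}, for
almost every $t$ we have $\int u\,\nabla(\Psi*u)\cdot\nabla\theta=0$ for all
$\theta\in H^1(\Omega)$. Taking $\theta=\Psi*u$ gives $\form{\psi,\psi}=0$, and
(a) applies.
\end{proof}

\begin{example}[Failures of identifiability]\label{ex}
In a ball centered at $0$, every smooth radial $\Phi$ has a radial equilibrium
$u$, by Schauder's theorem. Its Laplace transform is
$\Lambda(\zeta)=F(\zeta\cdot\zeta)$, where $F$ is entire, has order at most
$1/2$, and is not a polynomial. By Hadamard's theorem, $F$ has infinitely many
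zeros $\lambda$, and $j_\lambda*u=0$ for each. Adding real combinations of their
real and imaginary parts to $\Phi$ gives an infinite-dimensional family of
potentials with the same equilibrium. The same holds on an interval.

Radial symmetry of the kernel is also needed. In any container $\Lambda$ has a
zero $\zeta\ne0$, since otherwise it would be an exponential and $u$ a point
mass. Adding $\operatorname{Re}e^{\zeta\cdot x}$ to $\Phi$ then preserves the
equilibrium.
\end{example}

\section{The degree of ill-posedness}\label{sec:ill}

Estimate \eqref{eq:stab} covers all distances and loses $d$ derivatives. For
kernels of shorter range, a facet gives a stronger signal than a vertex, and we
can find the exact loss. Fix $R<\ell/2$ and put $s_0=-(d-1)/2$.

For $\Psi\in Y^s$, let $\Psi^\flat(t)=\int\Psi(x',t)\,dx'$ be its marginal. It is
even and supported in $[-R,R]$, and $\widehat\Psi(\xi)=F(|\xi|)$ with
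$F=\widehat{\Psi^\flat}$. By (T6),
\begin{equation}\label{eq:radon}
\|\Psi\|_{H^s(\R^d)}\asymp\|\Psi^\flat\|_{H^{s-s_0}(\R)} .
\end{equation}

\begin{lemma}\label{lem:upper}
For all $s\in\R$ and all radial $\Psi$,
$\ \|\Psi*u\|_{H^{s+(d+1)/2}(\R^d)}\le C\|u\|_*\|\Psi\|_{H^s(\R^d)}$.
\end{lemma}

\begin{proof}
By Plancherel's theorem and Lemma~\ref{lem:vertex}, it suffices to show that
\[
\int_\Sp\prod_{e\in E(a)}(1+\lambda|e\cdot\omega|)^{-2}\,d\omega
\le C\lambda^{-d-1},\qquad\lambda\ge1 .
\]
The map $\omega\mapsto(e\cdot\omega)_e/\max_e|e\cdot\omega|$ is bi-Lipschitz onto
the boundary of $[-1,1]^d$, and the denominator is bounded above and below. Each
face of the cube thus contributes at most
$C\lambda^{-2}\big(\int_\R(1+\lambda|t|)^{-2}dt\big)^{d-1}=C'\lambda^{-d-1}$.
\end{proof}

\begin{lemma}\label{lem:facet}
Let $u$ be a regular snapshot. There is a compact operator
$\mathcal C:Y^{s_0}\to L^2(\R)$ such that
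\[
\|\Psi\|_{H^{s_0}}\le C\|\nabla\Psi*u\|_{L^2(\Omega)}+C\|\mathcal C\Psi\|_{L^2},
\qquad\Psi\in Y^{s_0}.
\]
\end{lemma}

\begin{proof}
By density and Lemma~\ref{lem:upper}, we may assume that $\Psi$ is smooth. Since
$2R<\ell$, there are orthonormal coordinates $x=(x',t)$, a facet
$\Gamma\subset\{t=0\}$ and a ball $U\subset\Gamma$ such that
$U\times(0,2R]\subset\Omega$. The extension of $u$ by zero satisfies
\[
\partial_tu=u_\Gamma\otimes\delta_0+\mu+\mu' .
\]
Here $u_\Gamma$ is the trace of $u$ on $\Gamma$, and $\mu'$ is carried by the
other facet parallel to $\Gamma$, if there is one. That facet lies above height
$2R$, so $\Psi*\mu'=0$ for $t<R$. The measure $\mu$ consists of an integrable
density in $\Omega$ and bounded densities on the facets not parallel to
$\Gamma$. The projection of $|\mu|$ to the $t$-axis is absolutely continuous.
Hence $\widehat\mu(\xi',\tau)\to0$ as $|\tau|\to\infty$, for each $\xi'$.

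Fix a nonzero $\theta\in C_c^\infty(U)$ with $\theta\ge0$, and let
\[
g(t)=\int\theta(x')\,\Psi*(u_\Gamma\otimes\delta_0+\mu)(x',t)\,dx' .
\]
Then $\|g\|_{L^2(0,R)}\le C\|\nabla\Psi*u\|_{L^2(\Omega)}$, and
\[
\widehat g(\tau)=(2\pi)^{1-d}\int\widehat\theta(-\xi')\,
F\big(\sqrt{\tau^2+|\xi'|^2}\big)
\big[\widehat{u_\Gamma}(\xi')+\widehat\mu(\xi',\tau)\big]\,d\xi' .
\]
For fixed $\xi'$, the map
$\Psi^\flat\mapsto F(\sqrt{\tau^2+|\xi'|^2})-F(\tau)$ has the integral kernel
$\cos(t\sqrt{\tau^2+|\xi'|^2})-\cos(t\tau)$ on $|t|\le R$. This is bounded by
$\min(2,R|\xi'|^2/|\tau|)$, so the Hilbert--Schmidt norm is at most $C|\xi'|$.
The map $\Psi^\flat\mapsto F(\tau)\widehat\mu(\xi',\tau)$ is compact on
$L^2(-R,R)$, with norm bounded uniformly in $\xi'$. Since $\widehat\theta$ decays
rapidly, integration in $\xi'$ yields
\[
g=\Big(\int_\Gamma\theta\,u_\Gamma\Big)\Psi^\flat+\mathcal C\Psi
\]
with $\mathcal C$ compact. The coefficient is positive. As $\Psi^\flat$ is even,
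its $L^2$ norm is $\sqrt2$ times its norm on $(0,R)$. The claim now follows from
\eqref{eq:radon}.
\end{proof}

\begin{theorem}[Coercivity and eigenvalues]\label{thm:coer}
Let $\Omega$ be admissible and $R<\ell/2$.
\begin{itemize}
\item[(a)] For every regular snapshot $u$,
\[
\|\nabla\Psi*u\|_{L^2(\Omega)}\asymp\|\Psi\|_{H^{s_0}(\R^d)},
\qquad\Psi\in Y^{s_0}.
\]
The constants are uniform on $\|\cdot\|_*$-compact sets of regular snapshots.
\item[(b)] Suppose the data satisfy \eqref{eq:reg} with $t_0=0$. This holds for
every solution in a box or a convex polygon that is observed from any time after
its start. Then, for $\psi\in L^2(\rhoT)$ supported in $[0,R]$,
\[
\form{\psi,\psi}\asymp\|K_\psi\|^2_{H^{-(d+1)/2}(\R^d)} .
\]
The compression of $\mL$ to this subspace has eigenvalues
$\gamma_n\asymp n^{-(d+1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The upper bound is Lemma~\ref{lem:upper}. That lemma also shows that the
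operator $\Psi\mapsto\nabla\Psi*u$ depends continuously on $u$, which gives the
uniformity. By Lemma~\ref{lem:facet} and (T3), it remains to prove injectivity
on $Y^{s_0}$.

Take $D'>R$ in Step 1 of Lemma~\ref{lem:param}, and a radial
$\vartheta\in C_c^\infty(B_{D'})$ equal to $1$ near $\overline B_R$. The function
$\vartheta\Pi_0h$ is the average over all rotations of
$\vartheta(x)\chi(x/|x|)h(x)$. By (T5), this defines a bounded map
$H^s(G)\to H^s(\R^d)$ for $|s|<d/2$. It does not depend on how $h$ is extended
from $G$, because no nonzero element of $H^s$ is supported at a point.

Consequently $\mT'=\vartheta\Pi_0\mT_0$ is compact on radial $H^s(\R^d)$ for
$s=s_0$ and for $s=0$. If $\Psi\in Y^{s_0}$ and $\nabla\Psi*u=0$ on $\Omega$,
then \eqref{eq:cone} gives $\Psi=\mT'\Psi$. By (T2), $\Psi\in L^2$. By
Theorem~\ref{thm:snap}, it is constant on $B_D$, and so it is zero.

(b) Let $\Psi(x)=-\int_{|x|}^R\psi$ for $|x|\le R$, and zero otherwise. By (T3),
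$\|K_\psi\|_{H^{s_0-1}}\asymp\|\Psi\|_{H^{s_0}}$. The first claim follows by
integrating (a) in time: the lower constant is positive for almost every $t$,
and the upper one is at most $C\|u(\cdot,t)\|_*$.

By \eqref{eq:reg} and \eqref{eq:rho}, $\rhoT(r)\asymp r^{d-1}$ on $(0,R)$. Hence
$\|\psi\|_{L^2(\rhoT)}\asymp\|\Psi\|_{H^1}$, and \eqref{eq:radon} gives
\[
\frac{\form{\psi,\psi}}{\|\psi\|^2_{L^2(\rhoT)}}
\asymp\frac{\|\Psi^\flat\|^2_{L^2}}{\|\Psi^\flat\|^2_{H^{(d+1)/2}}} .
\]
Here $\Psi^\flat$ ranges over all even $H^{(d+1)/2}$ functions supported in
$[-R,R]$. The embedding of that space in $L^2$ has singular values of order
$n^{-(d+1)/2}$. The min--max principle finishes the proof.
\end{proof}

\section{Identifiability in statistical practice}\label{sec:stat}

We now turn to estimation from positions alone, with no information on the
dynamics. Let $\Omega$ be admissible, and fix $R<\ell/2$, $s>d$ and $M>0$. Put
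\[
\sigma=s+\tfrac{d+1}2,\qquad
\mF=\{(\Phi,u):\Phi\in Y^s\text{ real},\ \|\Phi\|_{H^s}\le M,\
u\text{ an equilibrium of }\Phi\}.
\]
A potential may have several equilibria. The functions $\Phi*u$ are bounded in
$C^{d,\alpha}$ for some $\alpha>0$. The equilibria in $\mF$ are therefore
uniformly bounded above and below, and they lie in a $\|\cdot\|_*$-compact set
of regular snapshots.

\subsection{Stability with respect to the equilibrium}

\begin{theorem}\label{thm:holder}
For $(\Phi_1,u_1),(\Phi_2,u_2)\in\mF$ and $j\in\{0,1\}$,
\[
\|\Phi_1-\Phi_2\|_{H^j}\le C\|u_1-u_2\|_{L^2(\Omega)}^{(s-j)/\sigma}.
\]
\end{theorem}

\begin{proof}
Let $\Psi=\Phi_1-\Phi_2$ and $\varepsilon=\|u_1-u_2\|_{L^2}$. On $\Omega$,
\[
\Psi*u_1=-\nu\log(u_1/u_2)-\Phi_2*(u_1-u_2)+\text{const}.
\]
Let $V$ be $\Psi*u_1$ minus its mean over $\Omega$. Then
$\|V\|_{L^2(\Omega)}\le C\varepsilon$, while $\|V\|_{H^\sigma(\Omega)}\le C$ by
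Lemma~\ref{lem:upper}. Theorem~\ref{thm:coer}(a) and interpolation give
\[
\|\Psi\|_{H^{s_0}}\le C\|V\|_{H^1(\Omega)}\le C\varepsilon^{(\sigma-1)/\sigma}.
\]
Now interpolate with $\|\Psi\|_{H^s}\le2M$, noting that $s-s_0=\sigma-1$.
\end{proof}

\subsection{The minimax rate}

We consider two models for the observed positions $X_1,\dots,X_N$.
\begin{itemize}
\item[(I)] They are independent with density $u$, so their law is
$\mathbb P=u^{\otimes N}$.
\item[(II)] They form one configuration of the stationary $N$-particle system.
Their law $\mathbb G$ has a density on $\Omega^N$ proportional to
$\exp\big(-\frac1{2\nu N}\sum_{i,k}\Phi(x_i-x_k)\big)$.
\end{itemize}

\begin{theorem}\label{thm:minimax}
In model (I), for every $M>0$ and $j\in\{0,1\}$,
\[
\inf_{\widetilde\Phi}\sup_{(\Phi,u)\in\mF}
\E\|\nabla^j(\widetilde\Phi-\Phi)\|_{L^2}^2
\asymp N^{-\frac{2(s-j)}{2s+d+2}}\qquad(N\to\infty),
\]
where the infimum is over all estimators. The same holds in model (II) if
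$M\le c_0\nu$, where $c_0>0$ depends only on $s$ and $d$.
\end{theorem}

\begin{proof}
\emph{Step 1: entropy of the equilibria.}
The map $V\mapsto e^{-V/\nu}/\int_\Omega e^{-V/\nu}$ is Lipschitz in
$L^2(\Omega)$ on uniformly bounded sets. With $\Psi=\Phi_1-\Phi_2$,
Lemma~\ref{lem:upper} gives
\begin{equation}\label{eq:forward}
\|u_1-u_2\|_{L^2}\le C\|\Psi\|_{H^{-(d+1)/2}}+C\|\Phi_2*(u_1-u_2)\|_{L^2}.
\end{equation}
The last term is at most $C\|u_1-u_2\|_{H^{-1}(\R^d)}$. By compact embedding, it
is at most $\frac12\|u_1-u_2\|_{L^2}+C\|P(u_1-u_2)\|_{L^2}$ for a fixed
projection $P$ of finite rank. By \eqref{eq:radon},
\[
\|u_1-u_2\|_{L^2}\le C\|\Psi^\flat\|_{H^{-1}(\R)}+C\|P(u_1-u_2)\|_{L^2}.
\]
The marginals $\Phi^\flat$ are bounded in $H^{\sigma-1}(\R)$ and supported in
$[-R,R]$. The classical entropy bound for Sobolev balls in one variable shows
that the equilibria have an $\varepsilon$-net in $L^2$, chosen among themselves,
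with at most $\exp(C\varepsilon^{-1/\sigma})$ elements.

\emph{Step 2: the upper bound in model (I).}
Take $\varepsilon=N^{-\sigma/(2\sigma+1)}$. Let $\widetilde u$ minimize
$\|v\|_{L^2}^2-\frac2N\sum_iv(X_i)$ over the net, and let $\widetilde\Phi$ be its
potential. Let $v_0$ be a net point within $\varepsilon$ of $u$, and let $\mu_N$
be the empirical measure. If a point $v$ with
$\|v-u\|_{L^2}=\delta\ge2\varepsilon$ is selected, then
$\int(v-v_0)\,d(\mu_N-u)\ge\frac38\delta^2$. The variable $(v-v_0)(X_1)$ is
bounded and has variance at most $C\delta^2$. Bernstein's inequality and a union
bound give
\[
\mathbb P(\|\widetilde u-u\|_{L^2}\ge t\varepsilon)
\le\exp\big((C-ct^2)N\varepsilon^2\big),\qquad t\ge2 .
\]
By Theorem~\ref{thm:holder},
\begin{equation}\label{eq:fourth}
\big(\E_{\mathbb P}\|\widetilde\Phi-\Phi\|_{H^j}^4\big)^{1/2}
\le CN^{-2(s-j)/(2\sigma+1)}.
\end{equation}
This is the claimed rate, since $2\sigma+1=2s+d+2$.

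\emph{Step 3: the upper bound in model (II).}
The equilibrium equation gives
$d\mathbb G/d\mathbb P=e^{-Q}/\E_{\mathbb P}e^{-Q}$, where
\[
Q=\frac N{2\nu}\iint\Phi(x-y)\,d(\mu_N-u)^{\otimes2}
=\frac{1}{2\nu(2\pi)^d}\int\widehat\Phi(\xi)\,
N|\widehat{\mu_N}(\xi)-\widehat u(\xi)|^2\,d\xi .
\]
By Hoeffding's inequality, there is an absolute $c>0$ with
$\E_{\mathbb P}\exp(cN|\widehat{\mu_N}(\xi)-\widehat u(\xi)|^2)\le2$ for all
$\xi$. Since $\|\widehat\Phi\|_{L^1}\le CM$, Jensen's inequality yields
$\E_{\mathbb P}e^{2|Q|}\le2$ if $M\le c_0\nu$. Therefore
\begin{equation}\label{eq:chi}
\E_{\mathbb P}(d\mathbb G/d\mathbb P)^2
\le\E_{\mathbb P}e^{-2Q}\,(\E_{\mathbb P}e^{Q})^2\le4 .
\end{equation}
The upper bound follows from \eqref{eq:fourth} and the Cauchy--Schwarz
inequality.

\emph{Step 4: the lower bounds.}
Fix a nonzero real $h\in C_c^\infty(0,1)$ and let
$J=\lceil N^{1/(2\sigma+1)}\rceil$. For $z\in\{0,1\}^J$ and a small $\eta>0$,
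define
\[
\Phi_z=\eta J^{-s-2d}\,\Delta^d\sum_{i=0}^{J-1}z_i\,h(2J|x|/R-J-i).
\]
The summands are supported in disjoint shells inside $B_R\setminus B_{R/2}$. The
sum has $H^r$ norm at most $C_rJ^r$ for $r\ge0$. So
$\|\Phi_z\|_{H^r}\le C_r\eta J^{r-s}$ for $r\ge-2d$, and in particular
$\|\Phi_z\|_{H^s}\le M$.

For large $J$, the Varshamov--Gilbert lemma \cite[Lemma 2.9]{Ts} provides
$2^{J/8}$ words, including $0$, at mutual Hamming distance at least $J/8$. For
distinct such words,
$\|\nabla^j(\Phi_z-\Phi_{z'})\|_{L^2}\ge c\eta J^{j-s}$.

Choose an equilibrium $u_z$ of each $\Phi_z$. The density $u_0$ is uniform, and
$\mathbb G_0=\mathbb P_0$. Estimate \eqref{eq:forward} with $\Phi_2=0$ gives
$\|u_z-u_0\|_{L^2}\le C\eta J^{-\sigma}$. Hence
\[
\mathrm{KL}(\mathbb P_z|\mathbb P_0)
\le\log\E_{\mathbb P_z}\frac{d\mathbb P_z}{d\mathbb P_0}
\le CN\eta^2J^{-2\sigma}\le C\eta^2J .
\]
In model (II), the variational formula for entropy and \eqref{eq:chi} give
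\[
\mathrm{KL}(\mathbb G_z|\mathbb G_0)
\le2\,\mathrm{KL}(\mathbb G_z|\mathbb P_z)
+\log\E_{\mathbb P_z}\frac{d\mathbb P_z}{d\mathbb P_0}
\le2\log4+C\eta^2J .
\]
For small $\eta$ and large $N$, both divergences are a small fraction of
$\log2^{J/8}$. By Fano's inequality, every estimator then has error at least
$c'\eta J^{j-s}$, with probability bounded below, under one of these hypotheses.
\end{proof}

\appendix
\section{Appendix}

\subsection{Review of the analytic tools}\label{app:tools}

\begin{itemize}
\item[(T1)] Let $G$ be bounded, open and convex, and let $n\ge1$. Then
$f=\mathcal I\nabla^nf+\pi f$ for all $f\in H^{s,p}(G)$, $s\in\R$, $1<p<\infty$.
Here $\mathcal I:H^{s-n,p}(G)\to H^{s,p}(G)$ is bounded on all tensor fields, and
$\pi$ is a bounded map into polynomials of degree less than $n$. Neither depends
on $s$ or $p$. The case $n=1$ is \cite[(3.12), Corollary 3.4, Remark 3.5]{CM},
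and the general case follows by iteration.

\item[(T2)] Let $X_1\subset X_0$ be a continuous dense embedding of Banach
spaces, and let $\mT$ be compact on both. Then $I-\mT$ has the same
finite-dimensional kernel in both. Indeed, the index is zero in both spaces.
Passing from $X_0$ to $X_1$ cannot enlarge the kernel and, by density, cannot
reduce the dimension of the kernel of the adjoint.

\item[(T3)] (Peetre's lemma.) If $A$ is bounded and injective on a Banach space,
$\mathcal C$ is compact, and $\|f\|\le C(\|Af\|+\|\mathcal Cf\|)$, then
$\|f\|\le C'\|Af\|$.

\item[(T4)] (Krasnosel'skii \cite{Kr}.) On sets of finite measure, a linear
operator that is bounded on $L^q$ for all $1<q<\infty$ and compact on $L^2$ is
compact on $L^p$ for all $1<p<\infty$.

\item[(T5)] For $\chi\in C^\infty(\Sp)$, multiplication by $\chi(x/|x|)$ is
bounded on $H^s(\R^d)$ when $|s|<d/2$. On the Fourier side it is a multiple of
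the identity plus a Calder\'on--Zygmund operator, and $(1+|\xi|^2)^s$ is an
$A_2$ weight \cite[Chapter V]{St}.

\item[(T6)] The map $\Psi\mapsto\Psi^\flat$ is an isomorphism from $Y^s$ onto the
even elements of $H^{s+(d-1)/2}(\R)$ supported in $[-R,R]$. The equivalence of
norms is the radial case of the Sobolev estimate for the Radon transform
\cite[Theorem II.5.1]{Na}. Surjectivity follows from the Paley--Wiener theorem
applied to $F(\sqrt{\zeta\cdot\zeta})$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:reg}}\label{app:reg}

\noindent\textbf{Upper and lower bounds.}
Since $|K*u|\le\|K\|_\infty$, the density solves a linear uniformly parabolic
equation with bounded coefficients and a conormal boundary condition. Flatten
the Lipschitz boundary by a shear and reflect evenly. Local boundedness and the
Harnack inequality for nonnegative weak solutions \cite{AS} then hold up to the
boundary. As the mass is one, $c\le u\le C$ on $\Omega\times[t_0,T]$.

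\medskip\noindent\textbf{Convex polygons.}
Let $V=\Phi*u$. The gradient of the zero extension of $u$ is a measure of mass
at most $C\|u\|_{H^1}$. Together with \eqref{eq:weak} for
$\theta=\Phi(x-\cdot)$, this gives
$|\nabla^2V|+|\partial_tV|\le C\|u\|_{H^1}$ on $\Omega$. The function
$h=e^{V/\nu}u$ is a weak solution of
\[
\partial_th-\nu\Delta h=-\nabla V\cdot\nabla h+\nu^{-1}h\,\partial_tV,
\qquad\partial_{\mathbf n}h=0,
\]
and the right side is in $L^2(\Omega\times(0,T))$. By maximal $L^2$ regularity,
$h$ is square integrable on $(t_0,T)$ with values in the domain of the Neumann
Laplacian. On a convex set this domain is contained in $H^2$
\cite[Theorem 3.2.1.3]{Gr}. Since $d=2$,
\[
\|u\|_*\le C\|u\|_{H^2}\le C(\|h\|_{H^2}+\|u\|_{H^1})\in L^2(t_0,T).
\]

\medskip\noindent\textbf{Boxes.}
Let $\|g\|_{(k)}=\sum_{|S|\le k}\|\partial_Sg\|_{L^1(\Omega)}$, where $S$ runs
over sets of distinct coordinate directions. Let $\mathcal S_t$ be the Neumann
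semigroup of $\nu\Delta$, with kernel $\mathcal S_t(x,y)$, and put
$\mathcal G_tF=-\int\nabla_y\mathcal S_t(\cdot,y)\cdot F(y)\,dy$. By
\eqref{eq:weak},
\begin{equation}\label{eq:mild}
u(t_1+t)=\mathcal S_tu(t_1)+\int_0^t\mathcal G_{t-r}[u\,(K*u)](t_1+r)\,dr .
\end{equation}

On an interval $I$, the method of images gives the following bounds for $t\le1$.
The operator $\mathcal S_t$ is bounded on $L^1$ and on $W^{1,1}$, and it maps
finite measures on $\overline I$ to $W^{1,1}$ with norm at most $Ct^{-1/2}$. The
operator $\mathcal G_t$ has norm at most $Ct^{-1/2}$ on $L^1$. The same holds on
$W^{1,1}$, because there $\mathcal G_tF=\mathcal S_t[(F\mathbf 1_I)']$. Applying
these bounds in one variable at a time, we find on the box
\[
\|\mathcal S_tg\|_{(k)}\le C\min\big(\|g\|_{(k)},\,t^{-1/2}\|g\|_{(k-1)}\big),
\qquad\|\mathcal G_tF\|_{(k)}\le Ct^{-1/2}\|F\|_{(k)} .
\]
In the same way, $\partial_S(g\mathbf 1_\Omega)$ is a measure of mass at most
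$C\|g\|_{(|S|)}$. Hence
\[
\|g\,(K*\widetilde g)\|_{(k)}
\le C\|K\|_\infty\sum_{i+j\le k}\|g\|_{(i)}\|\widetilde g\|_{(j)} .
\]

Let $1\le k\le d$. For the norm
$\sup_{0<t\le\tau}(\|g(t)\|_{(k-1)}+t^{1/2}\|g(t)\|_{(k)})$, the bilinear term in
\eqref{eq:mild} is bounded with constant $C\tau^{1/2}$. The contraction principle
gives a solution of finite norm, with $\tau$ and the norm controlled by
$\|u(t_1)\|_{(k-1)}$. It equals $u$, since the estimates with $k=0$ and
Gronwall's lemma give uniqueness in $L^\infty_tL^1_x$.

Thus, if $\|u\|_{(k-1)}$ is bounded on $[t_1,T]$, then $\|u\|_{(k)}$ is bounded
on $[t_2,T]$ for every $t_2>t_1$. Starting from $\|u\|_{(0)}=1$, we conclude that
$\|u\|_*\le C\|u\|_{(d)}$ is bounded on $[t_0,T]$. \qed

\end{document}
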